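\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\newtheorem{conj}[subsection]{Conjecture}
\newcommand{\ga}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\bu}{\mathbf u}
\newcommand{\bm}{\mathbf m}
\newcommand{\bo}{\mathbf o}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\df}{def}

\begin{document}
\title[Quantization of large order on triangles and polygons]{Quantization of large order for uniform distributions on equilateral triangles and convex polygons}
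\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $n$th quantization error of order $r$ for the uniform distribution on a convex polygon. For every sufficiently large $r$, we find the exact second term of this error when all angles are multiples of $\pi/3$, and show that every other convex polygon has a strictly larger correction per unit of perimeter. For the equilateral triangle and the same $r$, the normalized remainder is comparable, up to a bounded term, to the logarithm of the distance from $n$ to the nearest triangular number. At triangular numbers, every optimal set then has the adjacency graph of the triangular array, apart from a bounded number of points. The upper bounds hold for all $r>0$. The lower bounds and the structure results are not proved for $r=2$.
\end{abstract}
\maketitle

\section{Introduction}
Quantization replaces a probability distribution by one of finite support, with as little error as possible. The problem arises in source coding, clustering and facility location. See \cite{GL} for the mathematical theory and the introduction of \cite{AI} for a recent survey.

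Let $\Om\subset\mathbb R^2$ be a closed convex polygon with area $|\Om|$ and perimeter $|\partial\Om|$. For $r>0$, the $n$th \textit{quantization error of order $r$} of the uniform distribution on $\Om$ is
\[V_{n,r}=\inf\Big\{\frac1{|\Om|}\int_\Om\dist(x,\ga)^r\,dx:\ \card(\ga)\le n\Big\}.\]
A minimizer is called an \textit{optimal set of $n$-means} of order $r$. It exists, lies in $\Om$, and has exactly $n$ points. The \textit{Voronoi region} of $p\in\ga$ consists of the points of $\Om$ for which $p$ is a nearest point of $\ga$. Two points of $\ga$ are \textit{adjacent} if their regions share an edge. Put
\[h_n=\Big(\frac{2|\Om|}{3\sqrt3\,n}\Big)^{1/2},\qquad \nu_r=\int_{-1/2}^{1/2}\big(t^2+\tfrac34\big)^{r/2}dt.\]
Thus $h_n$ is the circumradius of a regular hexagon of area $|\Om|/n$. The leading term of the error is classical (see \cite{FT,GL}).

\begin{prop}
As $n\to\infty$, we have $V_{n,r}\sim\frac{2}{r+2}\nu_rh_n^r$.
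\end{prop}

Gruber \cite{G} proved that most Voronoi regions of an optimal set are close to regular hexagons. Quantitative results for related functionals are in \cite{BPT,BC}, and local minimality of the triangular lattice is studied in \cite{CGI}. On the hexagonal torus, Tisdell, Choksi and Lu \cite{TCL} bound the number of defects by the gaps between numbers of the form $i^2+ij+j^2$. These works do not determine the effect of a boundary. For disc packing, the sharp boundary term in an equilateral triangle goes back to Oler \cite{O}.

Dettmann and Roychowdhury \cite{DR} considered the equilateral triangle with $r=2$. For $n=N(N+1)/2$ they obtained a two-term upper bound, by placing a triangular array at the best distance from the sides. For most other $n$ they conjectured that an optimal set is obtained from the nearest array by adding or removing one point in each of its last rows. They also remarked that efficient matching of the lattice to the boundary requires all angles to be multiples of $\pi/3$.

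To describe our results, let
\[\mu_r(y)=\frac1{\sqrt3\,\nu_r}\int_{-\sqrt3/2}^{\sqrt3/2}(t^2+y^2)^{r/2}dt,\qquad
\gamma_r=\frac{3r}{4(r+2)}-\int_0^{a_r}(1-\mu_r(y))\,dy,\]
where $a_r\in(0,\frac{\sqrt3}2)$ is the root of $\mu_r(a_r)=1$. Define the remainder $\cR_n$ by
\begin{equation}\label{e:R}
V_{n,r}=\nu_rh_n^r\Big(\frac2{r+2}+\gamma_r\frac{|\partial\Om|}{|\Om|}\,h_n+\frac{\cR_n}{|\Om|}\,h_n^2\Big),
\end{equation}
and let $m(n)$ be the distance from $n$ to the nearest triangular number. In Theorem~\ref{t:main} we prove the following for all $r$ above an absolute constant $r_0$ and all large $n$. If every angle of $\Om$ is a multiple of $\pi/3$, then $\cR_n=O(\log n)$, so \eqref{e:R} displays the exact second term. For every other convex polygon, $\cR_n\ge c\sqrt n$. For the equilateral triangle,
\[c\log(2+m(n))-C\le\cR_n\le C\log(2+m(n)).\]
So, for these orders, the construction of \cite{DR} is sharp to two terms, its conjectured row pattern gives the right size of the third term, and the remark about angles becomes a characterization. Theorem~\ref{t:str} describes the optimal sets. We have not computed $r_0$, and the proof makes it very large. For the quadratic error studied in \cite{DR} we prove only the upper bounds.

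The difficulty is that the boundary row is under stress: its contribution decreases to first order when its points move closer together. Separate estimates for the boundary and the interior therefore cannot be sharp. We pass the deficit into the interior by an antisymmetric function on pairs of adjacent points. It is built by splitting each edge into two unit vectors, as in the theory of rhombic tilings \cite{KS}, and it is localized with the Airy stress function of plane elasticity. Section~\ref{s:lat} uses three further known tools: unfolding a triangulation onto the lattice (compare \cite{T,WYZ}), geometric rigidity \cite{FJM}, which Theil \cite{T} applied to crystallization, and a merging of discs in the manner of \cite{S}.

\section{Some basic results on Voronoi vertices}\label{s:basic}
We work in $\Om_n=h_n^{-1}\Om$, with $L=\sqrt n$ large. Unless they are called absolute, positive constants $c,C$ and those implied by $O(\cdot)$ may depend on $r$ and $\Om$. Let $\cL$ be the lattice generated by $e_*=(\sqrt3,0)$ and $(\frac{\sqrt3}2,\frac32)$. Its triangles have circumradius $1$ and area $\Delta=\frac{3\sqrt3}4$. Put $\lambda=\frac r{r+2}\Delta$, and for a finite nonempty $\ga\subset\Om_n$ let
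\[\cE(\ga)=\frac1{\nu_r}\int_{\Om_n}\dist(x,\ga)^rdx-|\Om_n|+2\lambda\card(\ga)-\gamma_r|\partial\Om_n|.\]
Since $|\Om_n|=2\Delta n$, the minimum of $\cE$ over sets of $n$ points is $\cR_n$.

We call the points of $\ga$ \textit{sites}. Suppose they are in general position. The boundaries of the Voronoi regions then form a graph in which the corners of $\Om_n$ have degree two and all other nodes, called \textit{vertices}, have degree three. For a vertex $v$ write $R=\dist(v,\ga)$, and define its \textit{piece} $T_v$ as follows.

If $v$ is interior, $T_v$ is the triangle of its three nearest sites. It has circumcentre $v$ and circumradius $R$. We put $E_v^0=\lambda-|T_v|$.

If $v$ lies on a side, we use the \textit{coordinates of that side}: they are positively oriented, the side lies on the $x$-axis, and $\Om_n$ lies above it. Let $p,q$ be the sites of the regions to the left and right of $v$, and let $e=q-p=(e_x,e_y)$. Then $T_v$ is the trapezoid between $pq$ and the $x$-axis, and we put $E_v^0=\lambda-|T_v|-\gamma_re_x$. Here
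\begin{equation}\label{e:trap}
|T_v|=\frac{e_x^2}{|e|}\sqrt{R^2-|e|^2/4}.
\end{equation}

If $\om(p,q)=-\om(q,p)$, write $d\om(T)$ for the sum of $\om$ over the counterclockwise sides of a triangle $T$. Pairing the two ends of each Voronoi edge gives
\begin{equation}\label{e:stokes}
\sum_{v\text{ interior}}d\om(T_v)=\sum_{v\in\partial\Om_n}\om(p,q).
\end{equation}

Call $v$ \textit{proper} if each of its three edges contains the feet of the perpendiculars from the adjoining sites. Then $T_v$ is made of six or four right triangles with hypotenuse $R$, each inside one Voronoi region, and pieces of distinct proper vertices do not overlap. For such $v$ let
\[E_v=E_v^0+\frac1{\nu_r}\int_{T_v}\dist(x,\ga)^rdx.\]
A right triangle with angle $\beta$ at $v$ contributes $R^{r+2}j_r(\beta)/(r+2)$ to the integral, where
\[j_r(\beta)=\sin\beta\cos\beta\int_0^1\big(1-(1-t^2)\cos^2\beta\big)^{r/2}dt,\qquad 6j_r(\pi/3)=2\Delta\nu_r.\]
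For an equilateral triangle, and for a $\sqrt3\times y$ rectangle, we get respectively
\begin{equation}\label{e:ideal}
E_v=\Delta f_r(R),\quad f_r(R):=\frac{2R^{r+2}+r}{r+2}-R^2,\qquad\text{and}\qquad E_v=\sqrt3\int_{a_r}^y(\mu_r-1).
\end{equation}

\begin{lemma}\label{l:dec}
Suppose $\dist(\cdot,\ga)\le C$ on $\Om_n$, and let $\mathcal V$ be a set of proper vertices. Then
\[\cE(\ga)\ge\sum_{v\in\mathcal V}E_v+\sum_{v\notin\mathcal V}E_v^0-O(1).\]
Equality holds up to $O(1)$ if only boundedly many vertices lie outside $\mathcal V$.
\end{lemma}
\begin{proof}
By Euler's formula there are $2\card(\ga)-2$ vertices. Along each side the numbers $e_x$ telescope to its length plus $O(1)$. By \eqref{e:stokes} with $\om=\frac12\det(p,q)$, the total area of the triangles is the signed area enclosed by the chain of boundary segments $pq$. Adding the trapezoids gives $|\Om_n|$ up to a bounded term at each corner. It remains to discard the integral outside the pieces of $\mathcal V$. In the last case that set has bounded area.
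\end{proof}

\begin{lemma}\label{l:prep}
Let $r$ exceed a suitable absolute constant. Any $\ga$ can be changed, by some number $k\ge0$ of insertions and deletions and an arbitrarily small perturbation, into a set $\ga'$ in general position with $\cE(\ga')\le\cE(\ga)-k+1$ and the following properties. Its sites are at least $c$ apart, $\dist(\cdot,\ga')\le C$ on $\Om_n$, and $\dist(\cdot,\ga')\le1+2r^{-1/2}$ at distance more than $C$ from the corners.
\end{lemma}
\begin{proof}
Insert or delete one site whenever this lowers $\cE$ by at least $1$. The process stops because $\cE$ is bounded below. Since $\nu_r\le1$, inserting a point away from the corners and at distance at least $1+r^{-1/2}$ from all sites lowers $\cE$ by at least
\[\frac{\pi}{8r}\big((1+\tfrac12r^{-1/2})^r-1\big)-2\Delta>1.\]
So no such point remains. Likewise no point at all is at distance more than $C$ from the sites. Consequently, deleting one of two sites at distance $\delta\le1$ changes $\cE$ by at most $C\delta-2\lambda$, which gives the separation. Finally, perturb.
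\end{proof}
We call such a set $\ga'$ \textit{prepared}.

\section{Configurations with parallel rows}
In this section $r>0$ is arbitrary. We realize the rows proposed in \cite{DR} by the classical displacement field of an edge dislocation.

\begin{prop}\label{p:upper}
If all angles of $\Om$ are multiples of $\pi/3$, then $\cR_n\le C\log n$. For the equilateral triangle, $\cR_n\le C\log(2+m(n))$.
\end{prop}
\begin{proof}
Take a polygon $\Pi$ bounded by rows of $\cL$, and move its sides outward by $a_r$ to get $\Om^*$. After a rigid motion of $\Om_n$, we can choose $\Pi$ so that the sides of $\Om^*$ are parallel to those of $\Om_n$ and within $O(1)$ of them. Then $n-\card(\Pi\cap\cL)=\pm m$ with $m=O(L)$. For the triangle we can take $m=m(n)$.

Use complex coordinates in which a side of $\Om^*$ lies on the real axis, and number the rows upward. For the triangle with $m>0$, let $z_1$ lie above the midpoint of that side, halfway between rows $m_1=m$ and $m_1+1$. In general, write $m$ as a sum of boundedly many positive integers $m_i\le cL$, and place corresponding points $z_i$ above the middle third of the side, at mutual distances of order $L$. Put
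\[\psi(z)=\frac1{2\pi}\sum_i\chi_i(z)\operatorname{Arg}\frac{z-z_i}{z-\bar z_i}.\]
Here the cutoff $\chi_i$ equals $1$ near the segment $[\bar z_i,z_i]$, vanishes at distance more than $\frac14\operatorname{Im}z_i$ from it, and has gradient $O(1/m_i)$. Modulo $1$, the $i$th term is smooth in $\Om^*\setminus\{z_i\}$, with gradient $O(|z-z_i|^{-1})$. It winds once along each row below $z_i$, and not along the others.

In each row of $\Pi$, replace the lattice points by the points $z$ with $z\pm\sqrt3\,\psi(z)\in\cL$. Within a large fixed square about each $z_i$, use equally spaced points instead, in the number prescribed by the winding. With the appropriate sign, each row below $z_i$ gains or loses one point on account of $z_i$, and there are $n$ points in all. Transfer them to $\Om_n$ by a piecewise affine map with gradient $I+O(1/L)$.

All but boundedly many vertices are now proper. Their pieces differ from a lattice triangle or a $\sqrt3\times a_r$ rectangle by small amounts $\ve_v$, with $\sum\ve_v^2\le C\log(2+m)$. For a triangle, $E_v$ is a smooth symmetric function of the side lengths, and $f_r(1)=f_r'(1)=0$. Hence $E_v=O(\ve_v^2)$. For a trapezoid, \eqref{e:ideal} and reflection symmetry show that $E_v$ is a fixed multiple of $e_x-\sqrt3$ plus $O(\ve_v^2)$. Along each side $\sum(e_x-\sqrt3)=O(1)$, since the number of sites along it has changed by $O(1)$. After a perturbation to general position, Lemma~\ref{l:dec} gives the result.
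\end{proof}

For $r=2$ we have $\nu_2=\frac56$, $a_2=\frac{\sqrt{21}}6$ and $\gamma_2=\frac38-\frac{7\sqrt{21}}{90}$. So for the triangle of side $1$,
\begin{equation}\label{e:two}
V_{n,2}\le\frac5{72n}+\frac{\sqrt2\,(135-28\sqrt{21})}{1296\,n^{3/2}}+O\Big(\frac{\log(2+m(n))}{n^2}\Big).
\end{equation}
At triangular numbers this is the expansion in \cite[Theorem 6.3]{DR}.

\section{Triangles and trapezoids of radius at most one}\label{s:limit}
This section treats the limit $r=\infty$, and all its constants are absolute. Write $\bu(\vp)=(\cos\vp,\sin\vp)$ and $(x,y)^\perp=(-y,x)$. Let $K$ be a function with Lipschitz derivative which is \textit{antiperiodic}, that is, $K(\vp+\pi)=-K(\vp)$. A vector $e$ of length at most $2$ can be written as $\bu(\theta+\xi)+\bu(\theta-\xi)$ with $0\le\xi\le\pi/2$. Define
\[\om_K(e)=K(\theta+\xi)+K(\theta-\xi).\]
For longer vectors take $\xi=0$ and let $\theta$ be the direction of $e$. Then $\om_K$ is continuous and odd, and we regard it as a function of pairs through $e=q-p$.

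Let $T$ have vertices $v+R\bu(\vp_j)$, $j=1,2,3$, in counterclockwise order. Let $e_j$ be the side from vertex $j$ to vertex $j+1$, with midpoint $\bm_j$ and opposite angle $A_j$. Put
\[\df(T)=\Delta-|T|,\qquad\ve=|R-1|+\max_j|A_j-\pi/3|.\]
Call $T$ \textit{ideal} if $\ve=0$. The directions in $\frac\pi6+\frac\pi3\mathbb Z$ are \textit{aligned}, and $\vt$ denotes the distance from $\vp_1$ to this set. Let $\cT$ be the compact family of triangles with $v=0$ and $R\le1$, degenerate ones included.

Put $B_j=\arcsin(R\sin A_j)$ and $\delta_j=A_j-B_j$. If $T\in\cT$ or $\ve$ is small, then $\om_K(e_j)=K(\vp_{j+1}-\delta_j)-K(\vp_j+\delta_j)$, and so
\begin{equation}\label{e:arcs}
d\om_K(T)=-\sum_j\int_{\vp_j-\delta_{j-1}}^{\vp_j+\delta_j}K'(\vp)\,d\vp.
\end{equation}
For $T\in\cT$ we have $\delta_j\ge0$, and the three arcs $I_j$ of integration do not overlap. Taking $K=\cos$, for which $\om_K(e)=e_x$, shows that $\sum_j\int_{I_j}\sin\vp\,d\vp=0$. For small $\ve$ we have $\delta_j=\sqrt3(1-R)(1+O(\ve))$, whence
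\begin{equation}\label{e:near}
d\om_K(T)=2\sqrt3\,(1-R)\big(H_K(\vp_1)+O(\ve\operatorname{Lip}K')\big),\quad H_K(\vp):=-\sum_{j=1}^3K'\big(\vp+\tfrac{2\pi j}3\big).
\end{equation}
For an ideal triangle,
\begin{equation}\label{e:mom}
\mathbf M_K(T):=\sum_j\om_K(e_j)(\bm_j-v)=-\frac{\sqrt3}2\sum_jK(\vp_j)\bu(\vp_j)^\perp.
\end{equation}
In particular, if $K(\vp)=Z(\vp)\,g\cdot\bu(\vp)$ with $Z$ of period $\pi/3$ and $g\in\mathbb R^2$, then
\begin{equation}\label{e:per}
H_K\equiv0,\qquad\mathbf M_K(T)=-\Delta Z(\vp_1)g^\perp\quad\text{for ideal }T.
\end{equation}

Define $G$ on $[0,\pi/2]$ as the piecewise linear function of $x=\vp-\pi/6$ through the points
\[\big(-\tfrac9{32},0\big),\quad\big(0,\tfrac38\big),\quad\big(\tfrac38,-\tfrac18\big),\quad\big(\tfrac{45}{64},-\tfrac18\big),\quad\big(\tfrac{51}{64},0\big),\]
and zero elsewhere. Its nonzero slopes are $\pm\frac43$. The function $F_0(\vp)=-\int_{\pi/6}^\vp G$ vanishes at $\pi/2$, and $|F_0|\le\frac{27}{512}$. Extend $F_0$ to be even and antiperiodic, and keep the notation $G=-F_0'$.

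\begin{lemma}\label{l:tri}
If $T\in\cT$ is not ideal, then $|d\om_{F_0}(T)|<\df(T)$.
\end{lemma}
\begin{proof}
A half turn changes the sign of $X=d\om_{F_0}(T)=\sum_j\int_{I_j}G$, so it suffices to bound $X$ above. The function $G$ is positive on two \textit{tents}, of half-width $\frac9{32}$ about $\frac\pi6$ and $\frac{5\pi}6$, and on two \textit{low arcs} where $G\le\frac18$. The low arcs lie symmetrically about $\frac{3\pi}2$, at distance $\frac\pi3-\frac{51}{64}>\frac14$ from it. The integral of the positive part of $G$ is $\frac{81}{256}<0.317$. So we may assume $\df(T)<0.317$.

\textit{Case 1: some angle is at most $54^\circ$.} Let $t=\frac13\sum\delta_j\le\frac\pi3$, so that $\sum|I_j|=6t$. Outside the tents, $G-\frac18\sin\vp\le\frac14$. On a tent, at distance $s$ from its centre, $G-\frac18\sin\vp\le\frac14+\frac1{16}-\frac{29}{24}s$. Since the integrals of $\sin\vp$ cancel,
\[X\le\tfrac32t+\tfrac2{256}\cdot\tfrac{24}{29}<\tfrac32t+0.0065.\]
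The semiperimeter of $T$ is $\sum\sin B_j\le3\sin(\frac\pi3-t)$, and $|T|$ is its square times $\prod\tan(A_j/2)$. For one fixed angle this product is largest when the other two are equal, and that maximum increases as the fixed angle rises to $60^\circ$. As $3\sqrt3\tan27^\circ\tan^231.5^\circ<0.9943$, we get $|T|\le0.9943\sqrt3\sin^2(\frac\pi3-t)$, and so
\[\df(T)\ge0.0074+0.9943\big(\tfrac34\sin2t+\tfrac{\sqrt3}2\sin^2t\big).\]
This forces $t<\frac14$. The bracket is then at least $\frac32t+\frac12t^2$, so $\df(T)>\frac32t+0.007>X$.

\textit{Case 2: all angles lie in $[54^\circ,72^\circ]$.} The largest $\delta_j$, say $\delta=A-B$, belongs to the largest angle $A$. If $\delta=0$ then $X=0<\df(T)$, so let $\delta>0$. Given one side and the opposite angle, the isosceles triangle has the greatest area, so $|T|\le\sin^2B\cot(A/2)$. We have $(\log\sin)''\le-1$, and $(\log\cot(A/2))''\le\frac23$ for $A\ge\frac\pi3$. With $y=B-\frac\pi3$, this gives
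\[\log\frac{|T|}\Delta\le-\frac{2\delta}{\sqrt3}-y^2+\frac{(y+\delta)^2}3\le-\frac{2\delta}{\sqrt3}+\frac{\delta^2}2.\]
For $\frac9{32}\le\delta\le\frac{2\pi}5$ it follows that $\df(T)>0.32$. Hence $\delta<\frac9{32}$, and $\exp(-s)\le1-s+\frac{s^2}2$ yields
\begin{equation}\label{e:def}
\df(T)\ge\tfrac32\delta-1.52\,\delta^2.
\end{equation}

We bound $X$ by integrating the positive part $G_+$ over the arcs $J_j=[\vp_j-\delta,\vp_j+\delta]\supset I_j$. Their centres are at least $\frac{3\pi}5$ apart, so each tent meets at most one of them. An arc meeting a tent contributes at most $\frac34\delta-\frac43\delta^2$, and any other arc at most $\frac\delta4$. If at most one tent is met, then $X\le\frac54\delta-\frac43\delta^2$. If both are met and $\delta\ge\frac14$, then $X\le\frac74\delta-\frac83\delta^2$. In both situations \eqref{e:def} gives $X<\df(T)$.

Suppose finally that $\delta<\frac14$, that $J_1$ meets the tent at $\frac\pi6$, and that $J_2$ meets the tent at $\frac{5\pi}6$. Then $J_3$ meets at most one low arc. By reflection we may take it to be the one ending at $\frac{7\pi}6+\frac{51}{64}$. For $|t|\le\delta$ let $s(t)=|\vp_2+t-\frac{5\pi}6|<1$. If $\vp_3+t$ lies in the low arc at distance $s'$ from this end, then
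\[s(t)\ge s'+\tfrac{4\pi}{15}-\tfrac{51}{64}>s'+\tfrac1{32}\ge\min\big(\tfrac18,\tfrac43s'\big)\ge G(\vp_3+t).\]
Thus $G_+(\vp_3+t)\le\min(\frac18,s(t))$ for all $|t|\le\delta$, and therefore
\[G_+(\vp_2+t)+G_+(\vp_3+t)\le\tfrac38-\tfrac14s(t).\]
So $J_2$ and $J_3$ together contribute at most $\frac34\delta-\frac14\delta^2$, and $X\le\frac32\delta-\frac{19}{12}\delta^2<\df(T)$.
\end{proof}

Now consider a trapezoid with $R\le1$. Both sites lie above the side, so the angles of its vector $e$ satisfy $|\theta|\le\xi\le\frac\pi2$. By \eqref{e:trap},
\begin{equation}\label{e:b}
\Delta-|T_v|-\tfrac14e_x\ge b(e):=\Delta-\sin2\xi\cos^2\theta-\tfrac12\cos\xi\cos\theta,
\end{equation}
with equality when $R=1$.

\begin{lemma}\label{l:wall}
For $|\theta|\le\xi\le\frac\pi2$, put $x_{1,2}=\xi\pm\theta-\frac\pi6$. Then $b(e)-\om_{F_0}(e)\ge c(x_1^2+x_2^2)$.
\end{lemma}
\begin{proof}
We have $b(e)=\psi(\xi+\theta)+\psi(\xi-\theta)+\Gamma(x_1+x_2)$, where, with $x=\vp-\frac\pi6$,
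\[\psi(\vp)=\tfrac14\big(\sqrt3-x-\sin2\vp-\cos\vp\big),\qquad\Gamma(t)=\tfrac{\sqrt3}4(1-\cos t)+\tfrac14(t-\sin t).\]
On $[-\frac\pi3,\frac{2\pi}3]$ the function $\Gamma$ is convex and nonnegative. On $[0,\frac{2\pi}3]$ the difference $\Gamma(t)-t^2/5$ is first convex and then concave, and is positive at the right end. Hence $\Gamma(t)\ge t_+^2/5$.

At $x=0$ both $F_0$ and $\psi$ vanish and have slope $-\frac38$. For $0\le x\le\frac38$ we have $\psi''\ge\frac{5\sqrt3}8$, so $(F_0-\psi)''<0.26$. For $\frac38\le x\le\frac\pi3$ we have $F_0''\le0\le\psi''$. For $\frac\pi2\le\vp\le\pi$ we have $F_0-\psi\le\frac x4-\frac18\le\frac{x^2}8$. For $-\frac\pi6\le x\le0$ we have $\psi\ge-\frac38x$ and $F_0\le-\frac38x-\frac12x^2$. Altogether $F_0-\psi\le0.13\,x_+^2-\frac12x_-^2$ on $[0,\pi]$. Therefore
\[b-\om_{F_0}\ge\tfrac15(x_1+x_2)_+^2+\tfrac12\sum(x_i)_-^2-0.13\sum(x_i)_+^2.\]
By the Cauchy--Schwarz inequality the first two terms add up to at least $\frac17\sum(x_i)_+^2$. As $\frac17>0.13$, the lemma follows.
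\end{proof}

Lemma~\ref{l:tri} is sharp to first order at the two aligned ideal triangles. A small change in $F_0$ removes this degeneracy.

\begin{prop}\label{p:F}
There are $c_0>0$ and an even antiperiodic $F$ with Lipschitz derivative such that:

$(i)$ $F(\vp)=0$ and $F'(\vp)=-\frac34\sin\vp$ at aligned $\vp$, so that $H_F$ vanishes there;

$(ii)$ $|d\om_F(T)|\le(1-c_0)\df(T)$ on $\cT$;

$(iii)$ $b(e)-\om_F(e)\ge c_0|e-e_*|^2$ when $|\theta|\le\xi\le\frac\pi2$;

$(iv)$ $\sum_jF(\vp_j)\cos\vp_j\ge c_0\vt^2$ for ideal triangles.
\end{prop}
\begin{proof}
For small $\sigma>0$, choose a Lipschitz function $G_1$ on $[0,\frac\pi2]$ with integral zero and $G_1(\frac\pi2)=\frac34$. We require $0\le G_1\le\frac34$ on $[\frac\pi2-\sigma,\frac\pi2]$, $-C\sigma\le G_1\le0$ on $[\frac\pi2-\frac14,\frac\pi2-\frac18]$, and $G_1=0$ elsewhere. Then $F_1(\vp)=-\int_0^\vp G_1$ lies in $[0,\sigma]$. Extend it as before and put $F=F_0+F_1$. Property $(i)$ is immediate. Property $(iii)$ follows from Lemma~\ref{l:wall}, because $F_1$ is small and vanishes near $\frac\pi6$.

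For $(ii)$, note that $|H_{F_0}|\le\frac34$, with equality only at aligned directions. Indeed, $H_{F_0}\le\frac58$ unless two of the three directions lie in tents, and then $H_{F_0}\le\frac34-\frac43\vt$. Since $\df(T)\ge\Delta(1-R^2)$, formula \eqref{e:near} bounds the upper limit of $|d\om_K|/\df$ at an ideal triangle by $\frac43|H_K|$. By Lemma~\ref{l:tri} and compactness, $|d\om_{F_0}|/\df$ is therefore bounded away from $1$ outside any neighbourhood of the two aligned ideal triangles.

Fix a small such neighbourhood $\mathcal N$, independent of $\sigma$. Outside $\mathcal N$ we have $|d\om_{F_1}|\le C\sqrt\sigma\df(T)$. This is trivial if $\df(T)\ge\sqrt\sigma$. Otherwise the arcs have length $O(\df(T))$ and stay away from $\pm\frac\pi2$, so $|G_1|\le C\sigma$ on them. Inside $\mathcal N$, after a half turn, the arcs lie near $\frac\pi6,\frac{5\pi}6,\frac{3\pi}2$ and have nearly equal lengths. Then $d\om_{F_0}\ge\frac13(|I_1|+|I_2|)$ and $-\frac34|I_3|\le d\om_{F_1}\le0$, so $|d\om_F|\le d\om_{F_0}$. Finally, $|d\om_F|/\df$ tends to $0$ at the aligned ideal triangles, by $(i)$. This proves $(ii)$ for small $\sigma$.

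The sum in $(iv)$ is even in $\vp_1$ and has period $\frac\pi3$. It equals
\[F(\tfrac\pi6+\vt)\cos(\tfrac\pi6+\vt)+F(\tfrac\pi6-\vt)\cos(\tfrac\pi6-\vt)+F(\tfrac\pi2-\vt)\sin\vt.\]
For $0\le\vt\le\frac\pi6$ we have $F(\frac\pi6+\vt)\ge-F(\frac\pi6-\vt)$, $F(\frac\pi6-\vt)\ge\frac\vt{10}$, and $F(\frac\pi2-\vt)\ge-\frac18(\vt-\frac14)_+\ge-\frac\vt{15}$. The two cosines differ by $\sin\vt$, so the sum is at least $\frac1{30}\vt\sin\vt$.
\end{proof}

The next lemma shows that the derivatives in $(i)$ can be carried through the interior at an arbitrarily small cost. Fix a smooth function $\zeta$ supported in $(-1,1)$, with $\zeta(t)=t$ near $0$.

\begin{lemma}\label{l:small}
For every $\kappa\in(0,1)$ there is a smooth $Z$ of period $\frac\pi3$, with $Z(\frac\pi6)=0$, $Z'(\frac\pi6)=-\frac34$ and $|Z|\le\kappa$, such that $S_g(\vp)=Z(\vp)\,g\cdot\bu(\vp)$ and $\om_g:=\om_{S_g}$ satisfy
\[|d\om_g(T)|\le\kappa|g|\df(T)\qquad(T\in\cT,\ g\in\mathbb R^2).\]
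\end{lemma}
\begin{proof}
For $\rho\le\frac14$ define $Z_\rho(\frac\pi6+t)=-\frac34\rho\,\zeta(t/\rho)$ for $|t|\le\frac\pi6$, and extend periodically. Let $K=Z_\rho\,g\cdot\bu$ with $|g|=1$, and let $s=\df(T)$. Then
\[|d\om_K(T)|\le C\min(\rho,\ s,\ s^{3/2}/\rho).\]
The first bound is trivial, and it implies the others unless $s$ is small. For small $s$ we have $1-R\le Cs$ and $\ve\le C\sqrt s$, and they follow from \eqref{e:arcs}, \eqref{e:near} and \eqref{e:per}. Now let $\rho_j=2^{-2^j}$, $j\ge1$. At most two of these numbers lie in $[s,\sqrt s]$, so the sum of the bounds over all $j$ is at most $Cs$. Take for $Z$ the mean of sufficiently many of the $Z_{\rho_j}$.
\end{proof}

\section{A lower bound for large order}\label{s:low}
In this section and the next, $\ga$ is a prepared set. Fix a small absolute $\eta>0$. An interior vertex is \textit{good} if its triangle has $\ve\le\eta$, and a boundary vertex is good if $|e-e_*|+|R-1|\le\eta$. All other vertices are \textit{bad}. The boundedly many vertices near the corners, where Lemma~\ref{l:prep} does not give $R\le1+2r^{-1/2}$, are also declared bad.

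A vertex is \textit{regular} if it and its three neighbours are good. It is then proper, since an edge leaves a good vertex in the direction of the corresponding foot. For regular $v$, put $\ve_v=\ve$ in the interior and $\ve_v=|e-e_*|+|R-(\frac34+a_r^2)^{1/2}|$ on the boundary. Define
\[w_v=\begin{cases}\ve_v^2&\text{if $v$ is regular},\\1&\text{otherwise},\end{cases}\qquad D=\sum_vw_v.\]

\begin{lemma}\label{l:loc}
There are an absolute $c_1>0$ and numbers $\tau_r\to1$ with the following property. Fix $\kappa$ and $Z$ as in Lemma~\ref{l:small}. Then, as $r\to\infty$, uniformly in $\Om$, $\ga$ and the vertices $v$ not near a corner:

$(i)$ If $v$ is regular and interior, then $E_v\ge c_1\ve_v^2$, and
\[|d\om_F(T_v)|\le(1-c_1)E_v+o(1)\vt^2,\qquad|d\om_g(T_v)|\le2\kappa|g|E_v.\]

$(ii)$ If $v$ is regular and on the boundary, then $E_v-\tau_r\om_F(e)\ge c_1\ve_v^2$.

$(iii)$ The quantity $E_v^0-\tau_r|d\om_F(T_v)|$ in the interior, or $E_v^0-\tau_r\om_F(e)$ on the boundary, is at least $-o(1)$. It is at least $c_1$ if $v$ is bad.

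Moreover, $\gamma_r\to\frac14$ and $a_r\to\frac12$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $r$ or $\Om$. The substitution $t=1-s/r$ shows that $rj_r(\beta)\to\tan\beta$ locally uniformly in a complex neighbourhood of $(0,\frac\pi2)$, hence with all derivatives.

$(i)$ For large $r$ the function $j_r$ is convex near $\frac\pi3$. By Jensen's inequality,
\[E_v\ge\Delta f_r(R)+(\Delta R^2-|T_v|).\]
The bracket is at least $c\max(A_j-\frac\pi3)^2$. If $R\le1-2r^{-1/2}$, then $E_v\ge\df(T_v)-\frac{2\Delta}{r+2}\ge(1-o(1))\df(T_v)$, and we apply Proposition~\ref{p:F}$(ii)$ and Lemma~\ref{l:small}. Otherwise $|R-1|\le2r^{-1/2}$. Since $f_r'(R)=2R(R^r-1)$, we then have
\begin{equation}\label{e:stiff}
f_r(R)\ge c\min\big(r(R-1)^2,|R-1|\big)\ge c\sqrt r\,(R-1)^2.
\end{equation}
Hence $|R-1|\ve_v\le Cr^{-1/4}E_v$ and $|R-1|\vt\le Cr^{-1/4}(E_v+\vt^2)$. Now use \eqref{e:near}, with $|H_F|\le C\vt$ and $H_{S_g}=0$.

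$(ii)$ By Section~\ref{s:basic},
\[E_v=\lambda-\gamma_re_x-|T_v|+\frac{R^{r+2}}{r+2}J_r(e,R),\]
where $J_r$ converges, with all derivatives, to a positive function near $(e_*,1)$. By \eqref{e:trap}, $\partial_R|T_v|\ge c$ there. Thus $\partial_RE_v=(R^{r+1}P_r-1)\,\partial_R|T_v|$, where $\log P_r(e,R)$ and its derivatives are bounded uniformly in $r$. So $E_v$ has a unique minimum in $R$, at the solution $R_r(e)$ of $R^{r+1}P_r=1$, and its minimum value $b_r(e)$ satisfies $E_v\ge b_r(e)+c(R-R_r(e))^2$. Implicit differentiation shows that $r(R_r-1)$ and $R_r^{r+1}$ are bounded in $C^2$. Therefore
\[b_r(e)=b(e)+(\tfrac14-\gamma_r)e_x+O(1/r)\quad\text{in }C^2.\]
By \eqref{e:ideal}, $R_r(e_*)^2=\frac34+a_r^2$ and $b_r(e_*)=0=b(e_*)$. This gives the limits of $a_r$ and $\gamma_r$. Next, $\nabla b(e_*)=(\frac34,0)$, and by symmetry $\nabla b_r(e_*)=\tau_r\nabla b(e_*)$ for some $\tau_r\to1$. Hence $b_r=\tau_rb+o(1)|e-e_*|^2$, and Proposition~\ref{p:F}$(iii)$ proves $(ii)$.

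$(iii)$ Replace $\lambda,\gamma_r,\tau_r$ by their limits. By \eqref{e:b} and Proposition~\ref{p:F}, the two quantities are then nonnegative for $R\le1$. They vanish only at ideal triangles and at $(e,R)=(e_*,1)$. They are continuous in $R$ and in the directions from $v$ to its sites, so the claim follows by compactness.
\end{proof}

We now assemble a function $\om$ on the whole polygon. In the coordinates of the $i$th side $[0,L_i]\times\{0\}$, put
\[\chi_i=\exp(-y/W),\qquad\phi_i=\varrho\,\zeta(y/\varrho),\qquad\varrho=c_\Om\,x(L_i-x)/L_i,\]
with $\phi_i=0$ for $x\notin(0,L_i)$. Here $W$ is large, and $c_\Om\le1$ is so small that the supports of the $\phi_i$ in $\Om_n$ meet only at corners. The gradients $\nabla\phi_i$ are bounded by an absolute constant. At distance $\rho$ from the nearest corner, $|\nabla^l\phi_i|\le C\rho^{1-l}$ for $l\le3$. The function $\widetilde F=F-S_{(0,1)}$ vanishes with its derivative at the aligned directions. With $\bm=\frac12(p+q)$, define
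\[\om(p,q)=\sum_i\Big(\om_{\nabla\phi_i(\bm)}(q-p)+\chi_i(\bm)\,\om_{\widetilde F}(q-p)\Big),\]
where the $i$th term is computed in the coordinates of the $i$th side. For a function $\phi$, put
\[\Lambda_v(\phi)=\sum_j\om_{\nabla\phi(\bm_j)-\nabla\phi(v)}(e_j),\qquad\Lambda(\phi)=\sum_{v\text{ interior}}\Lambda_v(\phi).\]
Let $\Lambda_v=\sum_i\Lambda_v(\phi_i)$ and $\Lambda=\sum_i\Lambda(\phi_i)$, with the same convention on coordinates.

\begin{prop}\label{p:low}
There are absolute choices of $\kappa$, $Z$, $W$, $c_2>0$ and $r_0$ such that, for $r\ge r_0$,
\[\cE(\ga)\ge c_2D-2|\Lambda|-C.\]
\end{prop}
\begin{proof}
Apply Lemma~\ref{l:dec} to the regular vertices. By \eqref{e:stokes}, we may add $\tau_rd\om(T_v)$ to each interior term and subtract $\tau_r\om(p,q)$ from each boundary term. Vertices within a bounded distance of a corner contribute $O(1)$. At any other vertex we keep, among the $\chi_i$, only the function $\chi$ of the nearest side, and use the coordinates of that side. The other $\chi_i$ decay exponentially with the distance to the corners, so they contribute $O(1)$ in total. For the rest of the proof, constants are absolute, except that $C_Z$ depends on $Z$.

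At an interior vertex,
\[d\om(T_v)=\chi(v)\,d\om_F(T_v)+X_v+Y_v+\Lambda_v,\qquad Y_v=\sum_j(\chi(\bm_j)-\chi(v))\,\om_{\widetilde F}(e_j).\]
Here $X_v$ is a sum of at most two terms $d\om_g(T_v)$ with $|g|\le C$, each in the coordinates of some side.

Let $v$ be regular, and compare $T_v$ with the ideal triangle having the same $v$ and $\vp_1$. Between their side vectors, $|\om_{\widetilde F}|\le C_Z(\vt+\ve_v)^2$ and $|\nabla\om_{\widetilde F}|\le C_Z(\vt+\ve_v)$. By \eqref{e:per}, $S_{(0,1)}$ contributes nothing to the second component of $\mathbf M_{\widetilde F}$ for the ideal triangle. So Taylor's formula and \eqref{e:mom} give
\[Y_v\ge\frac{\chi(v)}W\Big(\frac{\sqrt3}2\sum_jF(\vp_j)\cos\vp_j-C_Z\ve_v(\vt+\ve_v)-\frac{C_Z}W(\vt+\ve_v)^2\Big),\]
where the sum refers to the ideal triangle. By Proposition~\ref{p:F}$(iv)$, for large $W$ this is at least $\chi(v)(\frac12c_0\vt^2-C_Z\ve_v^2)/W$. Lemma~\ref{l:loc}$(i)$ now gives
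\[E_v+\tau_r(d\om(T_v)-\Lambda_v)\ge(c_1-C\kappa-o(1))E_v-\frac{C_Z}W\ve_v^2+\chi(v)\vt^2\Big(\frac{c_0}{2W}-o(1)\Big).\]
Choose $\kappa$ small, then $Z$, then $W$ large, and then $r_0$ large. The right side is then at least $\frac12c_1^2\ve_v^2$.

At a boundary vertex, $\om=\om_F-(1-\chi(\bm))\om_{\widetilde F}$. If the vertex is regular, the last term has size at most $C_Z\ve_v^2/W$, and Lemma~\ref{l:loc}$(ii)$ leaves at least $\frac12c_1\ve_v^2$.

At irregular vertices, $X_v$, $Y_v$ and $(1-\chi)\om_{\widetilde F}$ have size at most $C(\kappa+1/W)$. By Lemma~\ref{l:loc}$(iii)$, our choices can be made so that, apart from $\tau_r\Lambda_v$, a bad vertex contributes at least $c_1/2$ and a good one at least $-c_1/12$. Each good irregular vertex has a bad neighbour, and each bad vertex has three neighbours. Summation completes the proof.
\end{proof}

From now on $r\ge r_0$ is fixed. Say that $\phi$ has \textit{scale} $\rho\ge1$ if it is supported in a set of diameter $O(\rho)$ and $|\nabla^l\phi|\le C\rho^{1-l}$ for $l=2,3$. In $\Lambda_v(\phi)$, replace $\nabla\phi(\bm_j)-\nabla\phi(v)$ by $\nabla^2\phi(v)(\bm_j-v)$. For an ideal triangle the result is $-\Delta Z(\vp_1)(\phi_{xy}-\phi_{yx})=0$, by \eqref{e:per}. Hence $|\Lambda_v(\phi)|\le C(\rho^{-1}\sqrt{w_v}+\rho^{-2})$, and
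\begin{equation}\label{e:scale}
|\Lambda(\phi)|\le C\big(1+\sqrt{D'}\big),
\end{equation}
where $D'$ is the sum of $w_v$ over vertices within a bounded distance of the support.

\begin{prop}\label{p:mis}
If some angle of $\Om$ is not a multiple of $\pi/3$, then $\cE(\ga)\ge cL$.
\end{prop}
\begin{proof}
A dyadic partition about the corners splits each $\phi_i$ into $O(\log L)$ functions to which \eqref{e:scale} applies, with bounded overlap, and a part near the corners which contributes $O(1)$. So $2|\Lambda|\le\frac12c_2D+C\log L$, and it suffices to prove $D\ge cL$.

Take a disc $U$ of radius comparable to $L$ on the bisector of the angle in question. Choose it so that its perpendicular projection onto either side of the angle sweeps a region at distance at least $cL$ from all the remaining sides. In the coordinates of one of these two sides, there is then a function $\chi$ with $|\nabla^l\chi|\le CL^{-l}$ for $l\le2$, vanishing near all other sides, such that $\chi_y\le0$ everywhere and $\chi_y\le-c/L$ on $U$.

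Apply \eqref{e:stokes} to $\chi(\bm)\om_K(e)$ with $K=\cos^2(3\vp)\cos\vp$. The boundary terms are $O(w_v)$, because $K$ has double zeros at $\pm\frac\pi6$. Also $d\om_K(T_v)=O(w_v)$, by \eqref{e:near} and \eqref{e:per}. Expanding $\chi$ about $v$ and using \eqref{e:per} again, we obtain
\[\sum_{v\text{ regular, interior}}-\chi_y(v)\cos^2(3\vp_1)\le C(1+D).\]
Add these inequalities for the two sides. Their functions $\cos^2(3\vp_1)$ have no common zero, and $U$ contains at least $cL^2-D$ regular vertices. Hence $(cL^2-D)/L\le C(1+D)$, as required.
\end{proof}

\section{Comparison with the triangular lattice}\label{s:lat}
In this section all angles of $\Om$ are multiples of $\pi/3$, and its sides are parallel to rows of $\cL$. We use the rigidity theorem of \cite[Theorem 3.1]{FJM}: if $U\subset\mathbb R^2$ is a bounded Lipschitz domain and $\Psi\in H^1(U;\mathbb R^2)$, there is a rotation $Q$ with
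\begin{equation}\label{e:fjm}
\|\nabla\Psi-Q\|_{L^2(U)}\le C_U\|\dist(\nabla\Psi,SO(2))\|_{L^2(U)}.
\end{equation}
By the Poincar\'e and trace inequalities, there is then a rigid motion $\Theta$ with gradient $Q$ such that the root mean squares of $\Psi-\Theta$ over $U$ and over $\partial U$ obey a bound of the same form. All these constants are invariant under similarities.

A \textit{chart} of a regular triangle is an orientation-preserving affine map onto a triangle of $\cL$. A chart of a regular trapezoid is the orientation-preserving map, affine on $pq$ and on each vertical segment, onto a $\sqrt3\times a_r$ rectangle erected on an edge of $\cL$, with $pq$ going to that edge. It sends the base into a \textit{wall line}, by which we mean a line at distance $a_r$ from a row of $\cL$, with its normal pointing towards that row. The gradient of a chart is within an absolute multiple of $\ve_v$ of a fixed rotation.

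A site whose region has only regular vertices is surrounded by six triangles, or by three triangles and two trapezoids. So, away from irregular vertices, charts continue uniquely and consistently from piece to piece. Two continuations differ by an orientation-preserving symmetry of $\cL$.

\begin{lemma}\label{l:dev}
Let $U=\Om_n$ and $\rho=L$, or let $U=\{x\in\Om_n:\frac\rho2\le|x-\bo|\le2\rho\}$ for a corner $\bo$ and $\rho\le cL$. Let $D_U$ be the sum of $w_v$ over vertices within $\rho/4$ of $U$, and put $\ell=\exp(C(1+D_U))$ for a suitable $C$. If $\ell\le\rho$, there is a locally bi-Lipschitz, orientation-preserving map $\Psi:U\to\mathbb R^2$ such that:

$(i)$ outside at most $\ell$ discs of radius at most $\ell$, the set $U$ is tiled by regular pieces, and $\Psi$ is a chart on each of them;

$(ii)$ $\Psi$ sends the part in $U$ of each side into a wall line, and is a rigid motion near any corner of $\Om_n$ in $U$;

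$(iii)$ $\int_U\dist^2(\nabla\Psi,SO(2))\le CD_U$.
\end{lemma}
\begin{proof}
Take as centres the irregular vertices counted in $D_U$ and the corners of $\Om_n$ in $U$. There are $M\le D_U+6$ of them. At stage $t=1,2,\dots$ use the radius $\rho_t=C_1^t$. Call the stage \textit{admissible} if the discs of radius $5\rho_t$ about the centres are disjoint, and each meets only sides that contain its centre.

At an inadmissible stage make one change: move an offending centre from the interior to a side, or from a side to a corner, or else delete one of two centres whose discs meet. The distances involved are $O(\rho_t)$, as long as $\rho_t\le cL$. So for large $C_1$, the discs of radius $5\rho_t$ are covered by the discs of radius $\rho_{t+1}/2$ of the next stage. At most $3M$ stages are inadmissible. The annuli with radii $\rho_t/2$ and $5\rho_t$ belonging to admissible stages are all disjoint. Hence, for a small fixed $\sigma$, there is an admissible stage $t\le3M+D_U/\sigma+1$ whose annuli carry at most $\sigma$ of the weight $D_U$. For suitable $C$, the radius $\rho_t$ is a small fraction of $\ell$. Keep the discs of this stage that meet $U$. Their annuli contain only regular vertices.

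Consider one of these annuli, of weight $s\le\sigma$, and its part between radii $\rho_t$ and $4\rho_t$. If the centre is interior, cover this part by two overlapping sectors, continue a chart through them, and apply \eqref{e:fjm} to each. The two rigid motions differ by $O(\sqrt s)$ on the disc, because the charts agree on one component of the overlap. So the symmetry of $\cL$ relating the charts on the other component moves a disc of radius $\rho_t$ by $O(\sqrt s)$. It is therefore the identity. We get a single-valued map $\Psi$ close to a rigid motion $\Theta$.

If the centre is on a side or at a corner, apply \eqref{e:fjm} to the sector lying in $\Om_n$. Its two straight edges go into wall lines, which along these edges are within $O(\sqrt s)$ of their images under $\Theta$. Directions of wall lines differ by multiples of $\pi/3$, and distinct wall lines with the same normal are at least $\frac32$ apart. So the two lines coincide in the case of a side, and meet at the angle of the corner in the case of a corner. Changing $\Theta$ by $O(\sqrt s)$ on the disc, we may assume that it sends both edges into these lines.

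In all cases replace $\Psi$ by $\Theta+\chi(\Psi-\Theta)$, where the radial cutoff $\chi$ is $0$ inside radius $2\rho_t$ and $1$ outside radius $3\rho_t$. This keeps the sides in their wall lines and adds $O(s)$ to the integral in $(iii)$. The old gradient oscillates by $O(\ve_v)$ on each piece, so \eqref{e:fjm} also gives $|\nabla\Psi-Q|\le C\sqrt s$ pointwise between these radii, and the same holds for the new map. Thus its gradient is everywhere locally close to a fixed rotation. We now have local maps on all of $U$, related by symmetries of $\cL$. As $U$ is simply connected, they combine into one map.
\end{proof}

\begin{prop}\label{p:coer}
We have $\cE(\ga)\ge cD-C$.
\end{prop}
\begin{proof}
Since $Z$ has period $\pi/3$, the function $\om_g$ is the same in the coordinates of every side. So $\Lambda=\Lambda(\phi)$ with $\phi=\sum\phi_i$, and $\phi$ has inner normal derivative $1$ on the sides. For a corner $\bo$, let $l_\bo$ be the affine function that vanishes at $\bo$ and has inner normal derivative $1$ on both sides through $\bo$. Multiply $\phi-l_\bo$ by a radial dyadic partition of unity. This gives functions $\phi_{\bo,\rho}$ of scale $\rho=2^j\le cL$, supported where $\frac23\rho\le|x-\bo|\le\frac32\rho$, with zero normal derivative on the sides. What is left of $\phi$ is a function of scale $L$, plus functions of bounded gradient supported near the corners. These contribute $O(1+\sqrt D)$.

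Let $U$ be the sector of Lemma~\ref{l:dev} for $\bo$ and $\rho$. Each vertex is counted in boundedly many of the sums $D_U$. So by \eqref{e:scale} there is a constant $C_2$ such that the sectors with $D_U>C_2$ contribute at most $\frac18c_2D$ to $|\Lambda|$. We claim that
\[|\Lambda(\phi_{\bo,\rho})|\le C\rho^{-1/2}\qquad\text{if }D_U\le C_2.\]
These bounds are summable, so the proposition will follow from Proposition~\ref{p:low}.

By \eqref{e:scale} we may take $\rho$ large. Lemma~\ref{l:dev} then applies with bounded $\ell$, and \eqref{e:fjm} gives $\|\nabla\Psi-Q\|_{L^2(U)}\le C$. The two sides go into wall lines, so the trace bound puts $Q$ within $C/\rho$ of a rotation by a multiple of $\pi/3$. After composing with a symmetry of $\cL$, the displacement $u(x)=\Psi(x)-x$ satisfies $\|\nabla u\|_{L^2(U)}\le C$, and its normal component is constant along each of the two sides.

A shortest vector $\hat e$ of $\cL$ splits into unit vectors in aligned directions, where $Z=0$ and $Z'=-\frac34$. Differentiating the definition of $\om_g$ there gives
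\[\om_g(e)=\tfrac34\,g^\perp\cdot(\hat e-e)+O(|g|\,|\hat e-e|^2).\]
On a triangle where $\Psi$ is a chart, apply this with $\hat e_j=e_j+(\nabla u)e_j$. Writing $g=\nabla\phi_{\bo,\rho}$ and using the midpoint rule, we get
\[\Lambda_v(\phi_{\bo,\rho})=\frac34\int_{\partial T_v}g^\perp\cdot du+O\big(\rho^{-1}|\nabla u|^2+\rho^{-2}|\nabla u|\big).\]
The errors, and the terms of the boundedly many other triangles, add up to $O(1/\rho)$. By Stokes' theorem the main terms are integrals of the form $d(g^\perp\cdot du)$, whose density is $O(|\nabla u|/\rho)$. The part of its support not covered by these triangles has area $O(\rho)$, and so contributes $O(\rho^{-1/2})$. Hence
\[\Lambda(\phi_{\bo,\rho})=\frac34\int_{\partial U}g^\perp\cdot du+O(\rho^{-1/2}).\]
On the circular arcs $g=0$. On the sides $g^\perp$ is normal and $du$ is tangential. The integral vanishes, which proves the claim.
\end{proof}

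\section{Optimal sets of $n$-means}
We can now deduce the main results. Recall that $r_0$ is absolute and that $\cR_n$ is defined by \eqref{e:R}.

\begin{theorem}\label{t:main}
Let $r\ge r_0$ and let $\Om$ be a convex polygon. There are $c,C>0$, depending on $r$ and $\Om$, such that the following hold for all large $n$.

$(i)$ If all angles of $\Om$ are multiples of $\pi/3$, then $-C\le\cR_n\le C\log n$.

$(ii)$ Otherwise $\cR_n\ge c\sqrt n$.

$(iii)$ If $\Om$ is an equilateral triangle, then
\[c\log(2+m(n))-C\le\cR_n\le C\log(2+m(n)).\]
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{p:upper}. Let $\ga\subset\Om_n$ be optimal, and take $\ga'$ and $k$ from Lemma~\ref{l:prep}. Proposition~\ref{p:mis}, applied to $\ga'$, gives $(ii)$. In case $(i)$, Proposition~\ref{p:coer} gives
\begin{equation}\label{e:final}
\cR_n\ge cD+k-C,
\end{equation}
where $D$ refers to $\ga'$.

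For $(iii)$, let $\ell=\exp(C(1+D))$ be as in Lemma~\ref{l:dev} with $U=\Om_n$. If $\ell>L$, then $m(n)\le C\ell$ trivially. Otherwise the map $\Psi$ exists. It sends each side injectively into a wall line and preserves the angles at the corners. So it maps $\partial\Om_n$ homeomorphically onto the boundary of an equilateral triangle $\Om^*$ bounded by wall lines. Being an orientation-preserving local homeomorphism of degree one, it is a homeomorphism onto $\Om^*$.

The set $\Om^*\cap\cL$ is a triangular array, with $N'$ rows, say. Outside the exceptional discs, $\Psi$ matches the sites with the points of this array. The discs and their images contain $O(\ell^3)$ sites and lattice points. Thus
\begin{equation}\label{e:count}
|n-N'(N'+1)/2|\le k+C\ell^3.
\end{equation}
In either case $\log(2+m(n))\le C(1+D+k)$, and \eqref{e:final} completes the proof.
\end{proof}

\begin{theorem}\label{t:str}
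Let $r\ge r_0$, let all angles of the convex polygon $\Om$ be multiples of $\pi/3$, and let $\ga$ be an optimal set of $n$-means of order $r$, with $n$ large. There is $C$, depending only on $r$ and $\Om$, with the following properties.

$(i)$ All but at most $C\log n$ Voronoi regions are hexagons, or pentagons with one edge on $\partial\Om$. For the equilateral triangle there are at most $C\log(2+m(n))$ exceptions.

$(ii)$ Let $\Om$ be an equilateral triangle and $n=N(N+1)/2$. Then the adjacency graphs of $\ga$ and of the triangular array with $N$ rows become isomorphic after deleting at most $C$ points from each.
\end{theorem}
\begin{proof}
By \eqref{e:final} and Proposition~\ref{p:upper}, $D+k$ obeys the bounds in $(i)$. Take the perturbation in Lemma~\ref{l:prep} so small that every Voronoi edge survives it and every new edge is shorter than $\frac1{10}$. Consider a site of $\ga'$ whose region has only regular vertices, and which is at distance more than $5$ from all inserted and deleted points. Its region is a hexagon or a boundary pentagon with all edges longer than $\frac1{10}$. So in $\ga$ it has a region of the same type and the same adjacent sites. There are $O(1+D+k)$ other sites, which proves $(i)$.

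In case $(ii)$, the numbers $D$, $k$ and $\ell$ are bounded, so \eqref{e:count} gives $N'=N$. Away from the exceptional discs, the homeomorphism $\Psi$ takes each site to a point of the array, and the sites adjacent to it onto the neighbours of that point. This is the required isomorphism.
\end{proof}

Since $\gamma_r\to\frac14$, we may assume $\gamma_r>0$ for $r\ge r_0$. The equilateral triangle has the least perimeter among triangles of given area, so Theorem~\ref{t:main} has the following consequence.

\begin{cor}
Let $r\ge r_0$. An equilateral triangle has smaller error $V_{n,r}$ than any given non-equilateral triangle of the same area, for all large $n$. Its remainder $\cR_n$ is bounded along a sequence of integers if and only if that sequence stays within a bounded distance of the triangular numbers.
\end{cor}

The proof needs large $r$ in Lemma~\ref{l:loc}, both to reduce the irregular pieces to the inequalities of Section~\ref{s:limit} and to obtain the stiffness \eqref{e:stiff}. It gives no lower bound for $r=2$. We expect the conclusions to persist there.

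\begin{conj}
Theorems~\ref{t:main} and~\ref{t:str} hold for $r=2$. In particular, \eqref{e:two} is an equality.
\end{conj}

\end{document}
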